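\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof\ }}{\hfill$\Box$\par\medskip}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\fish}{J_{\rm st}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Small normal perturbations and Fisher information in the dependent Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson proved that, under Ibragimov's mixing conditions, normalised sums converge in Fisher information once a normal variable of fixed variance $\tau$ is added. We ask how fast $\tau$ may tend to zero, for stationary sequences with all moments finite, positive asymptotic variance and strong mixing rate $O(j^{-a})$, where $a>1$. If $\tau=n^{\theta-1}$, relative entropy converges for every $\theta>0$. In contrast, Fisher information has a strictly positive critical exponent. We show that it lies between $3/(4a+3)$ and $2/(2a+1)$, and equals $3/(4a)+O(a^{-2})$ as $a\to\infty$. The lower bound comes from an example with unbounded Fisher information, built from Riesz products of hard-core partition functions.
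\end{abstract}

\section{Introduction and notation}

Among random variables of given variance, the normal has the least Fisher information. Convergence to this minimum is a strong form of the Central Limit Theorem, studied for independent summands by Johnson and Barron \cite{jb} and by Bobkov, Chistyakov and G\"otze \cite{bcg}.

Following work of Carlen and Soffer \cite{cs}, Johnson \cite{johnson} proved such convergence for strongly mixing sequences, after perturbation by a normal variable of fixed variance. He observed that in this form the result also follows from Ibragimov's weak convergence theorem \cite{ibragimov}, and expressed the hope of dispensing with the perturbation. For independent summands, Bobkov and Marsiglietti \cite{bm} showed that suitable noise of variance $O(1/n)$ already gives convergence of entropy. This paper studies how much noise Fisher information requires in the dependent case.

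Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary. We write $S_n=X_1+\dots+X_n$, $v=\sum_j\cov(X_0,X_j)$ and
$$V_n^{(\tau)}=S_n/\sqrt n+\sqrt\tau Z,$$
where $Z$ is an independent standard normal. Thus $n\tau$ is the variance of the noise added to $S_n$.

\begin{definition}
The strong mixing coefficient $\alpha(j)=\alpha_X(j)$ is the supremum of $|\pr(E\cap F)-\pr(E)\pr(F)|$ over $E\in\sigma(X_i:i\le0)$ and $F\in\sigma(X_i:i\ge j)$. The sequence is finitely dependent if $\alpha(j)=0$ for some $j$. For $a>1$, let $\cM_a$ be the class of stationary sequences with mean zero, all moments finite, $\alpha(j)=O(j^{-a})$ and $v>0$.
\end{definition}

\begin{definition}
If $U$ has a smooth density $p$, its Fisher information is $J(U)=\int (p')^2/p$, and its standardised Fisher information is $\fish(U)=J(U)\var U-1$.
\end{definition}

Every sequence in $\cM_a$ satisfies the hypotheses of Theorem 1.4 of \cite{johnson}, so $\fish(V_n^{(\tau)})\to0$ for fixed $\tau>0$. Our main result is that no polynomial mixing rate allows $n\tau$ to be an arbitrarily small power of $n$.

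\begin{theorem}\label{thm:lower}
For every $a>1$ there is a sequence in $\cM_a$, with $\alpha(j)\le j^{-a}$ for all $j\ge1$, such that
$$\limsup_{n\to\infty}\fish(V_n^{(\tau_n)})=\infty$$
whenever $0<n\tau_n\le n^\theta$ for some $\theta<3/(4a+3)$.
\end{theorem}

In the other direction we have the following.

\begin{theorem}\label{thm:upper}
Consider a sequence in $\cM_a$, and suppose that $n\tau_n\ge n^\theta$ for some $\theta>0$. Then the relative entropy of $V_n^{(\tau_n)}$, with respect to the centred normal of the same variance, tends to zero. Further, $\fish(V_n^{(\tau_n)})\to0$ if either
\begin{enumerate}
\item $\theta>2/(2a+1)$, or
\item $a\ge60$ and $\theta>3/(4a)+5/a^2$.
\end{enumerate}
\end{theorem}

Let $\theta_c(a)$ be the infimum of those $\theta$ for which $\tau_n=n^{\theta-1}$ gives convergence in Fisher information throughout $\cM_a$. The two theorems show that
$$\frac3{4a+3}\le\theta_c(a)\le\frac2{2a+1}\quad(a>1),\qquad
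\theta_c(a)=\frac3{4a}+O(a^{-2})\quad(a\to\infty).$$
We do not determine $\theta_c(a)$ exactly for fixed $a$. We know of no earlier result showing either $\theta_c(a)>0$ or $\theta_c(a)<1$. For independent variables with all moments, lattice ones included, Theorem \ref{thm:upper} allows every $\theta>0$. The obstruction in Theorem \ref{thm:lower} is therefore caused by dependence, and entropy does not detect it.

For large $a$, the transition occurs where $\alpha(n\tau)$ is about $n^{-3/4}$. Informally, the reason is this. Mixing limits the fine oscillation of the density of $S_n+\sqrt{n\tau}Z$ to about $\alpha(n\tau)$ in $L^1$. By stationarity, this density is also the mean occupation density of a sliding sum. Like Brownian local time, it then has relative oscillation at most about $n^{-1/4}$. The excess Fisher information is at most about $n$ times the product of these quantities, and our example attains both limits at once.

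The proofs use several known devices. Hard-core partition functions with signed weights describe finitely dependent measures in the work of Shearer \cite{shearer} and Scott and Sokal \cite{ss}; see also the algebraic construction in \cite{agkv}. We multiply such functions together at dissociated frequencies, as in a Riesz product. Building a mixing counterexample one scale at a time is familiar from Herrndorf \cite{herrndorf}, and Lemma \ref{lem:cf} is a variant of Tikhomirov's method \cite{tikhomirov}.

Throughout, $n$ is large, and a quantity is \emph{negligible} if it is $O(n^{-M})$ for every $M$. Positive constants $c,C$ do not depend on $n$. Intervals of indices consist of integers.

\section{Fisher information and sliding windows}

We first state the result for a single value of $n$.

\begin{proposition}\label{prop:step}
Let $a>1$, $0<\theta<3/(4a+3)$ and $\kappa,\eta>0$. Let $Y$ be stationary and finitely dependent, with mean zero and all moments finite. For all large $n$ there is a sequence $\xi$, jointly stationary with $Y$, such that $\ep e^{|\xi_0|}\le3$, the sequence $X=Y+\kappa\xi$ is finitely dependent, and
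\begin{enumerate}
\item the sums of $X$ satisfy $J(V_n^{(\tau)})\ge n^c$ when $n\tau=n^\theta$;
\item $\alpha_X(g)\le\alpha_Y(g)+\eta g^{-a}$ for all $g\ge1$.
\end{enumerate}
\end{proposition}

The construction is given below, and its properties are proved in Sections \ref{sec:density} and \ref{sec:mixing}.

\begin{proof}{\bf of Theorem \ref{thm:lower}}
Let $X^{(0)}$ consist of independent standard normals, and let $\theta_m\uparrow3/(4a+3)$. Apply Proposition \ref{prop:step} to $Y=X^{(m-1)}$, with $\theta=\theta_m$, $\eta=2^{-m}$ and $\kappa=\kappa_m\le2^{-m}$, and subtract the mean to obtain $X^{(m)}$. Choose $n=n_m>n_{m-1}$ so that the Fisher information in part 1 exceeds $m$.

The sequences converge termwise in every $L^q$ to a stationary sequence $X$. The bound $\alpha(g)\le g^{-a}$ passes to the limit, since $\alpha(g)$ is a supremum of covariances of continuous $[0,1]$-valued functions of finitely many coordinates. Fisher information is lower semicontinuous under weak convergence. Hence, if each $\kappa_m$ is small enough in terms of the earlier choices, the Fisher information at every stage $m$ still exceeds $m$ for $X$.

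We also have the standard inequality
\begin{equation}\label{eq:cov}
|\cov(X_0,X_j)|\le8\alpha(j)^{1-2/q}\|X_0\|_q^2\qquad(q>2).
\end{equation}
By dominated convergence, $v\to1$ as $\sum\kappa_m\to0$, so we can arrange that $v>0$. Finally, $J(V_n^{(\tau)})$ is decreasing in $\tau$, so the required divergence holds along $(n_m)$.
\end{proof}

We now construct $\xi$. Put $d_0=\lceil20(a+2)\rceil$ and $D=100d_0$. For a small $\epsilon>0$, set
\begin{gather*}
h=n^{\theta/2},\quad N=n/h^2,\quad T=\lfloor n\log^2n\rfloor,\quad K=\lceil n^\epsilon\rceil,\quad \gamma=K^{-D-1},\quad L=K^{D+2},\\
\sigma=K^{-0.45},\quad A=\sigma L^{-1/2}N^{-1/4},\quad r=\lceil h^2\log^2n\rceil,\quad R=\lceil h^2K^3/\gamma^2\rceil.
\end{gather*}
We write $K^*$ for a power of $K$ whose exponent depends only on $a$. It absorbs constants and powers of $\log n$. Since $\theta<3/7$ and $a\theta<3(1-\theta)/4$, we can fix $\epsilon$ so small that each of the finitely many such powers below satisfies
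\begin{equation}\label{eq:small}
K^*N^{-1/4}\le n^{-1/10},\qquad K^*h^2\le n^{1/2},\qquad K^*h^{2a}N^{-3/4}\to0.
\end{equation}
In particular $K^*A\le n^{-1/10}$.

Choose $t_1,\dots,t_K\in[2,3]$ so that every signed sum of between $1$ and $D$ of them, with distinct indices, has modulus at least $\gamma$. Independent uniform choices fail with probability at most $2\gamma(2K+1)^D<1$. Let $\chi$ be the characteristic function of a smooth even density supported in $[-1,1]$, and define
$$\psi_k(x)=\chi\Big(\frac{x}{Lh}-k\Big)\cos\frac{t_kx}{h}=\int e^{\ii sx/h}\,\nu_k(ds),\qquad 1\le k\le K.$$
Here $|\nu_k|$ is a probability measure with density at most $CL$, supported within $1/L$ of $\pm t_k$. Also $\sum_k|\psi_k|\le C$ and $\|\psi_k\|_1\le CLh$. We call $k$ a \emph{layer}.

\begin{definition}
A window is an interval $W_j=(j,j+n]$. Its sum and weights are
$$\Sigma_j=\sum_{i\in W_j}(Y_i+\kappa\xi_i),\qquad w_j^k=Ah^{-2}\psi_k(\Sigma_j).$$
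For an interval $I$, let
$$f_I^k=\sum_{\mathcal F}\prod_{W_j\in\mathcal F}w_j^k,\qquad f_I=\prod_{k=1}^Kf_I^k,$$
where $\mathcal F$ runs over all families of pairwise disjoint windows in $I$, including the empty family.
\end{definition}

Write $\pr_0,\ep_0$ for probability and expectation when $Y$ is fixed and the $\xi_i$ are independent standard normals. Estimates for these are uniform in $Y$ unless we say otherwise.

Independently of $Y$, cut each bond $(i,i+1)$ independently with probability $1/n$. This divides $\mathbb Z$ into \emph{segments}. Given $Y$ and the cuts, let the vectors $\xi_I$ on different segments $I$ be independent. If $|I|\le T$, give $\xi_I$ a density proportional to $\max(f_I,0)$ with respect to $\pr_0$. Otherwise let it be standard normal. We shall see that the normalising constant is close to $1$.

The pair $(Y,\xi)$ is stationary. The conditional law of $\xi$ on a half-line depends only on $Y$ and the cuts within distance $T+1$ of that half-line. Half-lines more than $T$ apart are conditionally independent. Hence $\alpha_X(g)=0$ for $g>3T$.

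We shall repeatedly use the formula
\begin{equation}\label{eq:profile}
\prod_{m=1}^dw_{j_m}^{k_m}=\Big(\frac A{h^2}\Big)^d\int\exp\Big(\frac{\ii}{h}\sum_iu(i)(Y_i+\kappa\xi_i)\Big)\prod_m\nu_{k_m}(ds_m),
\end{equation}
where $u=\sum_ms_m\one_{W_{j_m}}$, together with two observations.
\begin{itemize}
\item[(O1)] A sum of between $1$ and $D$ frequencies $s_m$ from distinct layers has modulus at least $\gamma/2$.
\item[(O2)] Integrating out $\xi_i$ gives a factor $\exp(-\kappa^2u(i)^2/2h^2)$. Thus $R/2$ sites with $|u|\ge\gamma/4$ give a factor at most $\exp(-cK^3)$.
\end{itemize}

\section{Proof of the Fisher information bound}\label{sec:density}

We first show that $f_I$ is very nearly a probability density.

\begin{lemma}\label{lem:exp}
Let $j$ range over an interval of length at most $T$. Let $c_j^k$ be a real function of $(\xi_i)_{i\le j}$, with $|c_j^k|\le b_k\le K$ for constants $b_k$. If $s^2=\sigma^2\sum_kb_k^2$, then
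$$\ep_0\exp\Big(\sum_{j,k}c_j^kw_j^k\Big)\le\exp\big((1+s^4)\log^{10}n\big).$$
\end{lemma}

\begin{proof}
By convexity, it suffices to bound $\ep_0\exp\sum_mU_m$, where $j_m=j_0+mr$ runs through one residue class and $U_m=r\sum_kc_{j_m}^kw_{j_m}^k$. There are at most $N+1$ terms. Put $\cG_m=\sigma(\xi_i:i\le j_m+n)$. Given $\cG_{m-1}$, the coefficients in $U_m$ are known and $\Sigma_{j_m}$ is normal with variance $\kappa^2r$. Hence $\ep_0(U_m|\cG_{m-1})$ is negligible.

By Cauchy--Schwarz, $U_m^2\le Q(\Sigma_{j_m})$, where $Q=CA^2(\log^4n)\sum_kb_k^2|\psi_k|$. We have $\sup Q\to0$ and $\|Q\|_1\le Cs^2hN^{-1/2}\log^4n$. Since $e^{2U_m-4U_m^2}\le1+2U_m$ and $\ep_0\prod(1+2U_m)\le2$, Cauchy--Schwarz gives
$$\Big(\ep_0e^{\sum U_m}\Big)^2\le2\,\ep_0e^{4\sum U_m^2}\le2\,\ep_0\prod_m\big(1+8Q(\Sigma_{j_m})\big).$$
We finish with Khasminskii's argument \cite{khas}. Given $\cG_m$, the variable $\Sigma_{j_{m+l}}$ is normal with variance at least $\kappa^2lh^2$, for $1\le l\le N$. So with $M=\lfloor N/((1+s^4)\log^9n)\rfloor\ge1$,
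$$\sum_{l=1}^M\ep_0\big(8Q(\Sigma_{j_{m+l}})\,\big|\,\cG_m\big)\le Cs^2\sqrt{M/N}\,\log^4n\le\frac12.$$
On expanding and conditioning successively, a product of $M$ consecutive factors has conditional expectation at most $\sum_{i\ge0}2^{-i}=2$. There are at most $C(1+s^4)\log^9n$ such groups of factors.
\end{proof}

For $I=(i_0,i_1]$, consider the $2K$ sequences $t\mapsto f^k_{(i_0,i_0+t]}$ and $t\mapsto f^k_{(i_1-t,i_1]}$, where $0\le t\le|I|$. Let $G_I$ be the event that each of them stays in $[1/2,3/2]$ and that, for each $l\ge0$, its squared increments over the dyadic intervals of length $2^l$ sum to at most $1$. Call an event \emph{rare} if its $\pr_0$-probability is at most $\exp(-cK^{0.4})$.

\begin{lemma}\label{lem:good}
If $|I|\le T$, then $G_I^c$ is rare. For any intervals $I_k\subseteq I$,
$$\ep_0\prod_k(f_{I_k}^k)^2\le\exp(K^{0.3}).$$
In particular, the integral of $|\prod_kf^k_{I_k}|$ over a rare event is at most $\exp(-cK^{0.4})$.
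\end{lemma}

\begin{proof}
Classifying families by their last window gives
$$f^k_{(i_0,t]}=1+\sum_{i_0\le j\le t-n}f^k_{(i_0,j]}w_j^k.$$
Let $z_t^k$ be the sum on the right, with its coefficients truncated to $[-2,2]$. If $\max_t|z_t^k|\le1/2$, then $f^k_{(i_0,t]}=1+z_t^k$ for all $t$, by induction.

Lemma \ref{lem:exp}, applied to one layer, gives $\ep_0e^{z/\sigma}\le\exp(17\log^{10}n)$ whenever $z$ is a signed sum of increments of $z^k$ over disjoint intervals. This covers $\pm z_t^k$. Averaging over signs, and using the inequalities of Jensen and Khintchine, gives $\ep_0e^{cz/\sigma}\le2\exp(17\log^{10}n)$ when $z$ is the square root of the sum of the squared increments. Markov's inequality, a union bound and time reversal show that $G_I^c$ is rare.

Now define $z^k_t$ using $I_k$, and let $z^k$ be its final value. A family has at most $\log^2n$ windows, so $|f^k_{I_k}|\le\exp(C\log^3n)$. Considering separately whether $\max_t|z^k_t|\le1/2$ or not, we obtain
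$$(f_{I_k}^k)^2\le e^{2z^k}+n^{-3}\sum_{t,\pm}\exp(\pm z_t^k\log^4n).$$
Multiply over $k$ and apply Lemma \ref{lem:exp}. A term with $b\le K$ factors of the second kind has $s^2\le16K^{0.1}+4b\sigma^2\log^8n$, so that $(1+s^4)\log^{10}n\le K^{0.25}+b$. The total is at most
$$e^{K^{0.25}}\big(1+2e(T+1)n^{-3}\big)^K\le e^{K^{0.3}}.$$
The last assertion follows by Cauchy--Schwarz.
\end{proof}

Next we compute marginals.

\begin{lemma}\label{lem:marginal}
Let $f$ be a product of functions $f_I$ over disjoint intervals lying in an interval of length $3T$. Uniformly in $\xi$, in the site $i$ and in the window $W$,
\begin{align*}
\ep_0(f|\xi_i)&=1+O(n^{-a-2}),\\
\ep_0(f|\xi_W)&=1+\sum\ep_0(w_j^k|\xi_W)+O(K^*A^2)=1+o(1),
\end{align*}
where the sum is over the weights occurring in $f$.
\end{lemma}

\begin{proof}
Expand $f$ into terms (\ref{eq:profile}). Each has $d\le3K\log^2n$ windows, and there are at most $e^{K^2}$ terms. We may therefore discard all those to which (O2) applies.

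Given a term, include $W$ as an extra window when proving the second formula. Group the endpoints into clusters by linking those at distance at most $R$. Group the windows into components by linking those with endpoints in a common cluster. By (\ref{eq:small}), a cluster has diameter less than $n$. The function $u$ is constant on the $R$ sites to its left, and on the $R$ sites to its right.

Take a component not containing $W$. Its first cluster consists only of left endpoints, and its last only of right endpoints. One of these two clusters lies outside $W$, together with its margins of $R$ sites, since otherwise a window of the component would coincide with $W$. The windows with an endpoint in this cluster overlap, so they belong to distinct layers. If there are at most $D$ of them, (O1) shows that $u$ jumps by at least $\gamma/2$ across the cluster. Then (O2) applies on one margin, even if one site is not integrated out.

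In a remaining term, therefore, each component not containing $W$ has more than $D$ windows. List the windows so that, with at most $\lfloor d/D\rfloor$ exceptions, each has an endpoint within $R$ of an endpoint of $W$ or of an earlier window. This shows that at most $(3T)^{\lfloor d/D\rfloor}(K^*h^2)^d$ terms with $d$ windows remain. They contribute at most
$$(3T)^{\lfloor d/D\rfloor}(K^*A)^d,$$
which is at most $n^{-d/20}$. Both formulae follow, since in the first only $d=0$ and $d>D$ remain.
\end{proof}

Since $f_I>0$ on $G_I$, the last two lemmas give, for $|I|\le T$,
\begin{equation}\label{eq:normalise}
\ep_0\left|\frac{\max(f_I,0)}{\ep_0\max(f_I,0)}-f_I\right|=O(n^{-a-2}).
\end{equation}
With H\"older's inequality on $G_I^c$, they also give $\ep e^{|\xi_0|}=\ep e^{|Z|}+o(1)\le3$.

\begin{proof}{\bf of Proposition \ref{prop:step}, part 1}
Put $\Psi=\sum_k\psi_k$ and $\Gamma=\|\Psi\|_2^2/\sqrt n$. The $\psi_k$ have disjoint spectra, so $\Gamma$ is a constant multiple of $KLN^{-1/2}$. We first show that
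\begin{equation}\label{eq:bias}
\ep\Psi(S_n)\ge cA\Gamma.
\end{equation}
Let $\ep_1$ denote $\ep_0$ followed by averaging over $Y$. Apply (\ref{eq:normalise}) and Lemma \ref{lem:marginal} to the segments of length at most $T$ which meet $W_0$. Gaussian integration shows that $\ep_0\Psi(\Sigma_0)$ is negligible, as is $\ep_0\Psi(\Sigma_0)\Psi(\Sigma_j)$ for $|j|>r$. For $|j|\le r$, the window $W_j$ lies in one of these segments with probability $\pi_n=(1-1/n)^{n-1}\ge1/e$, up to a negligible error. Since $\ep_0|\Psi(\Sigma_0)|\le K^*N^{-1/2}$, we get
\begin{equation}\label{eq:first}
\ep\Psi(S_n)=\frac{\pi_nA}{h^2}\sum_{|j|\le r}\ep_1\Psi(\Sigma_0)\Psi(\Sigma_j)+O(K^*A^2N^{-1/2}).
\end{equation}
The summand is even in $j$. For $0\le j\le r$, write $\Sigma_0=U+M$ and $\Sigma_j=M+U'$, where $M$ is the sum over $(j,n]$. Given $Y$, the variable $M$ is normal with mean $M'+M''$, where $M'=\sum_{2r<i\le n-r}Y_i$ and $M''$ has at most $3r$ terms. If $\phi$ is the $N(0,\kappa^2(n-j))$ density, then the conditional density of $M$ at $x$ is $\phi(M')+O((|x|+|M''|)/n)$.

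Under $\ep_1$, finite dependence makes $M',U,U'$ independent, and $U,U'$ have the same law. By Plancherel's identity,
$$\ep_1\Psi(\Sigma_0)\Psi(\Sigma_j)=\frac{\ep\phi(M')}{2\pi}\int|\widehat\Psi(t)|^2\,|\ep_1e^{\ii tU}|^2\,dt+O(K^*/N).$$
The main term is nonnegative, and $\ep\phi(M')\ge c/\sqrt n$ by Chebyshev's inequality. On the spectrum of $\Psi$ we have $1/h\le|t|\le4/h$, so $|\ep_1e^{\ii tU}|^2\ge1-Cj/h^2$. The main term is thus at least $c\Gamma$ for $j\le ch^2$. Substituting in (\ref{eq:first}) proves (\ref{eq:bias}).

Let $g$ be the real Schwartz function with $\ep g'(x+hZ)=\Psi(x)$ for all $x$. By the location of the spectrum, $\|g\|_2\le Ch\|\Psi\|_2$ and $|g|\le CKh$. Given $Y$ and the cuts, the density of $\xi_{W_0}$ with respect to $\pr_0$ is at most $2$, apart from an $L^1$ error $O(n^{-2})$. Hence $\ep g(S_n+hZ)^2\le Ch^2\Gamma$. Integration by parts and Cauchy--Schwarz give
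$$J(V_n^{(\tau)})=nJ(S_n+hZ)\ge\frac{n(\ep\Psi(S_n))^2}{\ep g(S_n+hZ)^2}\ge cNA^2\Gamma\ge cK\sigma^2=cK^{0.1}.$$
\end{proof}

\section{Estimates for the mixing coefficients}\label{sec:mixing}

We show that an extra cut has little effect on the expectation of a function of the past times a function of the future. Call a sequence \emph{regular} on an interval if its sum over each subinterval of length $l$ has modulus at most $K\sqrt l$.

\begin{proposition}\label{prop:cut}
Let $I_-=(i_0,0]$ and $I_+=(0,i_1]$ have union $I$, with $|I|\le T$. Let $B_-$ and $B_+$ be real functions of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i>0}$ respectively, bounded in modulus by $1$, and put
$$\Delta=\ep_0B_-B_+(f_I-f_{I_-}f_{I_+}).$$
\begin{enumerate}
\item If $Y$ is regular on $(-n,n]$, then $|\Delta|\le K^*N^{-3/4}$.
\item If $B_\pm$ do not depend on $\xi_{(-R,R]}$, then $\Delta=O(n^{-a-2})$.
\end{enumerate}
\end{proposition}

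In each layer at most one window of a family crosses the origin, so
$$f_I^k=f^k_{I_-}f^k_{I_+}+\sum_jf^k_{(i_0,j]}\,w_j^k\,f^k_{(j+n,i_1]},$$
summed over $-n<j<0$ with $W_j\subseteq I$. Multiplying out gives
$$f_I-f_{I_-}f_{I_+}=\sum_{d=1}^KF_d,\qquad F_d=\sum_{k_1<\dots<k_d}\ \sum_{\mathbf j}f_{\mathbf j}^-f_{\mathbf j}^+\prod_{m=1}^dw_{j_m}^{k_m}.$$
Here $f_{\mathbf j}^+$ is $f_{I_+}$ with the factor in each layer $k_m$ replaced by $f^{k_m}_{(j_m+n,i_1]}$, and $f^-_{\mathbf j}$ is defined similarly.

Let $G_+$ be the event that $G_{I_+}$ holds, that $\xi$ is regular on $W_0$, and that $\ep_0(f_{I_+}\one_{G_{I_+}}|\xi_{W_0})\le2$. Define $G_-$ in the same way from $I_-$ and $W_{-n}$. Both complements are rare, by Lemmas \ref{lem:good} and \ref{lem:marginal}, Gaussian tail bounds and Markov's inequality. Thus $\Delta$ differs negligibly from $\sum_d\Delta_d$, where
$$\Delta_d=\ep_0B_-B_+\one_{G_-}\one_{G_+}F_d.$$
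On $G_\pm$ we have $0<f^\pm_{\mathbf j}\le3^df_{I_\pm}$, so $\ep_0|f_{\mathbf j}^\pm|\le C$ for $d\le d_0$.

\begin{lemma}\label{lem:bessel}
For all $d$ we have $|\Delta_d|\le n^{\lfloor d/D\rfloor}(K^*A)^d$. If $Y$ is regular on $(-n,n]$, then also $|\Delta_1|+|\Delta_2|\le K^*N^{-3/4}$.
\end{lemma}

\begin{proof}
Fix the layers, at the cost of a factor $K^d$. Let $\Omega$ be a set of pairs $\omega=(\mathbf j,\mathbf s)$, with counting measure in $\mathbf j$ and the measure $\prod|\nu_{k_m}|$ in $\mathbf s$. The exponential in (\ref{eq:profile}) factorises as $e_\omega^-e_\omega^+$, where the factors depend on $\xi_{W_{-n}}$ and $\xi_{W_0}$ respectively. Schur's test gives the Bessel inequality
\begin{equation}\label{eq:bessel}
\int_\Omega|\ep_0be_\omega^\pm|^2d\omega\le\beta_\pm\ep_0|b|^2,\qquad
\beta_\pm=\sup_{\omega\in\Omega}\int_\Omega\big|\ep_0e_\omega^\pm\overline{e_{\omega'}^\pm}\big|\,d\omega'.
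\end{equation}
For $\beta_+$, the integrand is $\exp(-\kappa^2\sum_{i>0}(u(i)-u'(i))^2/2h^2)$. Cluster the points $0$, $j_m+n$ and $j_m'+n$ as before. If some cluster consists only of primed points, at most $D$ in number, then (O1) and (O2) bound the integrand by $e^{-cK^3}$. Counting the other $\mathbf j'$ as in Lemma \ref{lem:marginal}, and using symmetry,
\begin{equation}\label{eq:beta}
\beta_\pm\le n^{\lfloor d/D\rfloor}(K^*h^2)^d.
\end{equation}
Suppose that $d\le2$ and that, throughout $\Omega$, the first window has at least $l$ sites on a given side of the origin. On the $l$ sites nearest the origin on that side, $u-u'+s_1'$ takes at most four values, which do not depend on $s_1'$. One value is taken on at least $l/4$ sites. Integrating over $s_1'$ therefore gives an extra factor $CLh/\sqrt l$ in (\ref{eq:beta}) for that side.

To handle the dependence of $f^+_{\mathbf j}$ on $\mathbf j$, we use Rademacher--Menshov chaining. On $G_+$,
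$$f_{\mathbf j}^+=f_{I_+}\prod_m\rho_m(j_m),\qquad\rho_m(j)=f^{k_m}_{(j+n,i_1]}\big/f^{k_m}_{I_+}.$$
Telescoping along the binary expansion of $i_1-j-n$ writes $\rho_m(j)$ as a sum of $O(\log n)$ terms. Each term is constant in $j$ on the cells of a deterministic partition. By the definition of $G_{I_+}$, its squared values on the cells sum to at most $4$.

Choose one term for each $m$. Their product takes a value $\delta_Q$ on each cell $Q$ of a partition of $\Omega$, and $\sum_Q\delta_Q^2\le4^d$. By Minkowski's inequality, the functions
$$b_Q=\ep_0(B_+\one_{G_+}f_{I_+}\delta_Q\,|\,\xi_{W_0})$$
satisfy $\sum_Qb_Q^2\le4^{d+1}$. If $B_+$ vanishes outside an event $E_+\in\sigma(\xi_{W_0})$, then so do the $b_Q$. Applying (\ref{eq:bessel}) to $b_Q$ on each cell, and then summing over the choices of terms, gives
$$\big\|\ep_0B_+\one_{G_+}f_{\mathbf j}^+e_\omega^+\big\|_{L^2(\Omega)}\le(C\log n)^d\big(\beta_+\pr_0(E_+)\big)^{1/2}.$$
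The same holds on the negative side. The two sides are independent under $\pr_0$, so the contribution of $\Omega$ to $\Delta_d$ is at most
\begin{equation}\label{eq:omega}
(K^*A/h^2)^d\big(\beta_-\beta_+\pr_0(E_-)\pr_0(E_+)\big)^{1/2}.
\end{equation}
With $E_\pm$ the whole space, this proves the first assertion.

For $d=2$, split $\Omega$ according to which side contains at least half of the first window. The extra factor in (\ref{eq:beta}) gives $|\Delta_2|\le K^*A^2N^{-1/4}\le K^*N^{-3/4}$.

For $d=1$, by symmetry we consider only $j+n\le n/2$. Split this set into the range $j+n\le l=h^2$ and $O(\log n)$ ranges $l/2<j+n\le l$, with $l=2^ih^2$. In each range,
$$\beta_-\le K^*h^3/\sqrt n,\qquad\beta_+\le K^*h^3/\sqrt l.$$
On $G_-\cap G_+$, regularity gives $|\Sigma_j-\Sigma_{-n}|\le CK\sqrt l$. Since $\chi$ decays rapidly, $w_j^k$ is then negligible outside $E_-=\{|\Sigma_{-n}|\le K^2L\sqrt l\}$. We may thus multiply $B_-$ by $\one_{E_-}$. As $\pr_0(E_-)\le K^*\sqrt{l/n}$, the bound (\ref{eq:omega}) is at most $K^*AN^{-1/2}\le K^*N^{-3/4}$.
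\end{proof}

\begin{proof}{\bf of Proposition \ref{prop:cut}}
Lemma \ref{lem:bessel} gives $|\Delta_d|\le n^{-d/20}$, so the terms with $d>d_0$ sum to $O(n^{-a-2})$. Part 1 follows, since $A^3\le N^{-3/4}$.

For part 2, let $d\le d_0$. By Lemma \ref{lem:good} we can remove the indicators from $\Delta_d$, with negligible error. There are at most $n^{2d_0}$ choices of layers and windows. Each contributes at most the supremum over $\mathbf s$ of
$$|\ep_0B_-f_{\mathbf j}^-e_\omega^-|\;|\ep_0B_+f_{\mathbf j}^+e_\omega^+|.$$
By symmetry, suppose that the first window covers $(0,R]$. The first factor is bounded, and we estimate the second.

Write $f_{\mathbf j}^+=\prod_k(x_k+y_k)$, where $y_k$ collects the families with a window meeting $(0,R]$. Thus $y_k$ is a sum of at most $R$ terms $w_j^kf^k_{(j+n,i_1]}$, and $x_k$ does not depend on $\xi_{(0,R]}$. On $G_+$ we have $x_k\ge1/2$ and $|y_k|\le K^*A$.

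The terms of the product with more than $D/2$ factors $y_k$ therefore have a sum of modulus at most $Cn^{-D/20}f_{\mathbf j}^+$ on $G_+$. This sum equals $f^+_{\mathbf j}$ minus polynomially many bounded multiples of products $\prod_kf^k_{I_k}$, so its integral over $G_+^c$ is negligible.

In every other term, each variable $\xi_i$ with $0<i\le R$ enters only through between $1$ and $d_0+D/2\le D$ windows, from distinct layers. These terms are negligible by (O1), (O2) and Lemma \ref{lem:good}. Hence $|\Delta_d|\le Cn^{2d_0-D/20}=Cn^{-3d_0}$, as required.
\end{proof}

\begin{proof}{\bf of Proposition \ref{prop:step}, part 2}
Let $B_-$ and $B_+$ be indicators of events determined by $(X_i)_{i\le0}$ and $(X_i)_{i\ge g}$. Write $\ep^t$ for expectation given $Y$ and the cuts, in the model with an extra cut at $(t,t+1)$. For $0\le t\le t'<g$, put $b_-=\ep^tB_-$ and $b_+=\ep^{t'}B_+$. These are $[0,1]$-valued functions of $Y$ and the cuts in $(-\infty,t]$ and $(t',\infty)$ respectively. The cuts are independent, so
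$$|\cov(b_-,b_+)|\le\alpha_Y(t'+1-t).$$
The probability that a given site lies in a segment longer than $T$ is negligible. So is the probability that $Y$ fails to be regular on a given interval of length $2n$, since a sum of $l$ consecutive terms has $L^q$ norm $O(\sqrt l)$ for every $q$.

Apply Proposition \ref{prop:cut} and (\ref{eq:normalise}) at $t$ to the pairs $(B_-,B_+)$, $(B_-,1)$ and $(1,B_+)$, and at $t'$ to $(1,B_+)$, holding the other segments fixed. Since $\ep^tB_-B_+=\ep^tB_-\,\ep^tB_+$, we obtain
$$\cov(B_-,B_+)=\cov(b_-,b_+)+O(K^*N^{-3/4}).$$
For $g\le4R$, take $t=0$ and $t'=g-1$. The error is at most $\eta(4R)^{-a}$, by the last condition in (\ref{eq:small}).

For $4R<g\le3T$, take $t=R$ and $t'=g-R-1$. Then $\cov(b_-,b_+)=0$, and part 2 of Proposition \ref{prop:cut} improves the error to $O(n^{-a-2})$, which is at most $\eta g^{-a}$. For $g>3T$ we already know that $\alpha_X(g)=0$.
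\end{proof}

\section{Proof of convergence}

We now fix a sequence in $\cM_a$, and release the notation of the construction. Stam's inequality and data processing show that both distances in Theorem \ref{thm:upper} decrease with $\tau$. We may therefore assume that $n\tau_n=h^2=n^\theta$, with $\theta<1$, and may decrease $\theta$ within the permitted range. Let $p$ be the density of $S_n+hZ$. We write $x\lesssim y$ if $x\le C_\epsilon n^\epsilon y$ for every $\epsilon>0$.

We use three known inequalities.
\begin{itemize}
\item If $|U_l|\le1$, and the $U_l$ depend on successive intervals at distance at least $g$, then $|\ep\prod_1^mU_l-\prod_1^m\ep U_l|\le16m\alpha(g)$. This follows from Lemma 1.2 of \cite{ibragimov}.
\item For a centred stationary sequence with $q>2$, $\ep|X_0|^{q+\epsilon}<\infty$ and $\sum j^{q/2-1}\alpha(j)^{\epsilon/(q+\epsilon)}<\infty$, we have $\|S_m\|_q\le C\sqrt m$ (Yokoyama \cite{yokoyama}). In $\cM_a$ this applies for all $q<2a$.
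\item A sum of $k$ independent copies of a centred variable $U$ can be coupled to a centred normal of the same variance, so that the difference has $q$th absolute moment at most $C_qk\ep|U|^q$, for $q>2$ (Sakhanenko \cite{sakhanenko}).
\end{itemize}

Divide $(0,m]$ into $\lfloor m^{1/8}\rfloor$ equal rooms, separated by corridors of length about $\sqrt m$. Discard the corridors, factorise over the rooms, and use Taylor's formula with a moment of order $q\in(2,\min(3,2a))$. Since (\ref{eq:cov}) gives $\var S_m=m(v+O(m^{-c}))$, this yields
\begin{equation}\label{eq:clt}
|\ep e^{\ii uS_m/\sqrt m}-e^{-vu^2/2}|\le C(1+u^4)m^{-c}.
\end{equation}

\begin{lemma}\label{lem:cf}
Fix $\eta>0$. Let $S_I$ be the sum over an interval $I$, where $t^{-2}\log^3n\le|I|\le n$ and $|t|\le n^{-\eta}$. Suppose that $U,U'$ are bounded in modulus by $1$ and depend on the variables to the left and to the right of $I$ respectively. Then $|\ep Ue^{\ii tS_I}U'|\lesssim|t|^{2a}$.
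\end{lemma}

\begin{proof}
Fix $0<\epsilon<\eta$ and a large integer $M$, and let $g=\lceil t^{-2}n^{-\epsilon}\rceil$. Place $2M$ rooms of length $\lceil t^{-2}\log^2n\rceil$ in $I$. Give each a corridor of length $g$ on both sides, and keep these triples at distance at least $g$ from one another. By (\ref{eq:clt}), the characteristic function of a room at $t$ is $O(n^{-c})$.

Let $G_l$ be the sum over the two corridors of room $l$. Write $e^{\ii tG_l}=1+(e^{\ii tG_l}-1)$, and expand. In a term with at least $M$ factors $1$, there are $M$ rooms separated from all the other variables, so the term is $O(n^{-cM}+\alpha(g))$. In any other term, take absolute values and factorise. Since $\ep|e^{\ii tG_l}-1|\le Cn^{-\epsilon/2}$, the term is $O(n^{-\epsilon M/2}+\alpha(g))$. Finally, $\alpha(g)\le Cn^{a\epsilon}|t|^{2a}$ and $|t|^{2a}\ge n^{-a}$.
\end{proof}

Fix a real even Schwartz function $\zeta$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\zeta_s(x)=s^{-1}\zeta(x/s)$.

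\begin{lemma}\label{lem:l1}
Fix $\eta>0$. For $h\le H\le n^{1/2-\eta}$ and $i=0,1,2$,
$$\|(p-p*\zeta_H)^{(i)}\|_1\lesssim h^{1-i-2a}.$$
\end{lemma}

\begin{proof}
Decompose into the pieces $(p*\zeta_{s/2}-p*\zeta_s)^{(i)}$, for $s=H,H/2,\dots$. The Gaussian factor makes the total of those with $s<h/\log n$ negligible. Each other piece is $s^{-i}\ep\psi(x-S_n)$, where $\psi=s^{-1}\chi(\cdot/s)$. Here $\chi$ lies in a bounded set of Schwartz functions and has spectrum in $1\le|t|\le4$.

Let $I$ consist of the last $\lceil s^2\log^3n\rceil$ indices of $(0,n]$. For any function $b$ with $|b|\le1$,
$$\int b(x)\ep\psi(x-S_n)\,dx=\int\ep\big[b(y+S_n-S_I)\psi(y-S_I)\big]dy.$$
By Fourier inversion and Lemma \ref{lem:cf}, the integrand on the right has modulus $\lesssim s^{-1-2a}$. Since all moments are finite, the range $|y|>s^2n^\epsilon$ contributes negligibly. The piece therefore has norm $\lesssim s^{1-i-2a}$, and we sum over $s$.
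\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:upper}, entropy and part 1}
Let $q$ be the density of $V_n^{(\tau_n)}$, let $\phi$ be the $N(0,v)$ density, and put $q_0=q*\zeta_{n^{-\eta}}$. By (\ref{eq:clt}),
$$\sup|q_0^{(i)}-\phi^{(i)}|\le Cn^{7\eta}(n^{-c}+\tau_n),\qquad i=0,2.$$
Chebyshev's inequality shows that the integral of $|q_0^{(i)}|$ over $|x|>n^{2\eta}$ is $O(n^{-2\eta})$. Lemma \ref{lem:l1} gives $\|q-q_0\|_1\lesssim h^{1-2a}$ and $\|q''-q_0''\|_1\lesssim nh^{-1-2a}$. Taking $\eta$ small, we conclude that $\|q-\phi\|_1\le n^{-c}$. If $\theta>2/(2a+1)$, then also $\|q''-\phi''\|_1\le n^{-c}$.

Put $b=n^{-4}$, so that $|\log(q+b)|\le C\log n$. Considering separately whether $|q-\phi|\le\phi/2$ or not, we get
\begin{equation}\label{eq:log}
\phi\,|\log(q+b)-\log(\phi+b)|\le C|q-\phi|\log n.
\end{equation}
Hence $\int q\log q\le\int q\log(q+b)\to\int\phi\log\phi$. Since the variance tends to $v$, this proves the entropy assertion.

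The score of $q$ is a conditional expectation of $-Z/\sqrt{\tau_n}$. By Cauchy--Schwarz and Chebyshev's inequality,
$$0\le\int\frac{(q')^2}q-\int\frac{(q')^2}{q+b}\le\frac C{\tau_n}\Big(\int\min(q,b)\Big)^{1/2}\le\frac{Cb^{1/3}}{\tau_n}\to0.$$
For $\theta>2/(2a+1)$, integrate by parts and use (\ref{eq:log}) on $|x|\le\log n$. This gives
$$\int\frac{(q')^2}{q+b}=-\int q''\log(q+b)=-\int\phi''\log(\phi+b)+o(1)\to\frac1v.$$
\end{proof}

From now on let $a\ge60$ and $H=n^{2/a}$. For part 2 we may suppose that, for some $\eta>0$,
$$\delta:=h^{-2a}=n^{-3/4-\eta}H^{-5/2}\ge n^{-1}.$$
Let $\phi$ now denote the $N(0,vn)$ density. On $\cC=\{x:x^2\le2vn\log n\}$ we have $\phi\ge cn^{-3/2}$. Write $p=p_0+p_1$, where $p_0=p*\zeta_H$.

\begin{lemma}\label{lem:smooth}
There is a coupling with $G\sim N(0,vn)$ such that $\pr(|S_n-G|>n^{0.45})=O(n^{-5})$. Uniformly within distance $\sqrt n$ of $\cC$,
$$p_0=(1+o(1))\phi,\qquad p_0'=\phi'+o(n^{-1/2})\phi.$$
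The same estimates hold with $\ep\zeta_H(x-S_n)$ in place of $p_0(x)$.
\end{lemma}

\begin{proof}
Use $k=\lfloor n^{1/5}\rfloor$ rooms of length $\lfloor n/k\rfloor-k$, separated by corridors of length $k$. Outside an event of negligible probability, the leftover terms sum to $O(n^{0.41})$ and all room sums lie in $[-n,n]$. Truncate the room sums to this interval and round them to integers. Their joint law is within $Ckn\alpha(k)=O(n^{-5})$ of the product law in total variation. We can thus couple the room sums to independent copies, with total error $O(k)$ outside an event of probability $O(n^{-5})$.

The inequalities of Sakhanenko and Yokoyama, with $q=104$, approximate the sum of these copies by a normal to within $n^{0.45}/2$, outside probability $O(n^{1/5-104/20})=O(n^{-5})$. This normal has variance $vn+O(k^2)$, and rescaling it gives $G$.

Put $\Lambda=n^{0.48}$. Since $H^{-2a}=n^{-4}$, Lemma \ref{lem:cf} lets us replace $\zeta_H$ by $\zeta_\Lambda$, with uniform error $O(n^{-3})$ in both the function and its derivative. Now use the coupling and the mean value theorem to replace $S_n$, or $S_n+hZ$, by $G$. In the stated range, $\phi$ varies by a bounded factor over distances $n^{0.49}$. The error in the $i$th derivative is therefore $O(n^{0.45}\Lambda^{-1-i}\phi+n^{-5})$, for $i=0,1$. Finally, $\phi*\zeta_\Lambda-\phi$ and its derivative are negligible.
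\end{proof}

The next lemma supplies the factor $n^{-1/4}$ described in the introduction.

\begin{lemma}\label{lem:slide}
On $\cC$ we have $|p_1|+|p_1'|\lesssim H^{5/2}n^{-1/4}\phi+H^{1/2}\delta\sqrt\phi$.
\end{lemma}

\begin{proof}
A smooth partition of unity in frequency writes $p_1(x)$ or $p_1'(x)$, up to a negligible error, as a sum of at most $H$ terms $\ep\psi(x-S_n)$. Here $\psi(y)=H^{-1}e^{\ii t_0y}\chi(y/H)$, with $\chi$ in a bounded set of Schwartz functions. The spectrum of $\psi$ lies in an interval of length at most $1/H$ within $1/H\le|t|\le2h^{-1}\log n$.

Put $\Sigma_j=S_{(j,j+n]}$, $m=\lfloor n/H^2\rfloor$ and
$$Q=\frac1m\sum_{0\le j<m}\psi(x-\Sigma_j).$$
By stationarity, $\ep Q=\ep\psi(x-S_n)$. Since $|\psi|^2*\zeta_H=|\psi|^2$, Lemma \ref{lem:smooth} gives $\ep|\psi(x-S_n)|^2\le C\phi(x)/H$. We use this to bound the terms of $\ep|Q|^2$ with lag less than $H^2\log^3n$.

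A term with a larger lag $j$ is an integral over $t,t'$ in the spectrum, with bounded weight, of
$$\ep\exp\big(-\ii tS_{(0,j]}+\ii(t'-t)S_{(j,n]}+\ii t'S_{(n,n+j]}\big).$$
If $|t-t'|\ge n^{-1/2}\log^2n$, then Lemma \ref{lem:cf}, applied to the middle interval, shows that this has modulus $\lesssim n^{-4}$.

Otherwise, place twelve evenly spaced corridors of length $\lceil n^{1/4}\rceil$ in the middle interval, and expand their exponentials as in Lemma \ref{lem:cf}. Each difference factor has mean modulus $\lesssim n^{-3/8}$, so the term containing all twelve is $O(n^{-4})$. Every other term factorises across a corridor, with error $O(n^{-15})$. Lemma \ref{lem:cf}, applied to the two outer intervals, shows that each factor has modulus $\lesssim\delta$. These pairs $(t,t')$ have measure $\lesssim H^{-1}n^{-1/2}$. Altogether,
$$\ep|Q|^2\lesssim H^3\phi(x)/n+H^{-1}n^{-1/2}\delta^2.$$

Now $Q$ is negligible unless $|S_n-x|\le2\sqrt n$ or $\max_{j<m}|\Sigma_j-\Sigma_0|>\sqrt n$. By the coupling, the first event has probability $\lesssim\sqrt n\phi(x)$. By Yokoyama's inequality with $q=a$, the second has probability at most $Cm(m/n)^{a/2}\le C/n\le C\sqrt n\phi(x)$. Cauchy--Schwarz gives
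$$|\ep Q|\lesssim H^{3/2}n^{-1/4}\phi(x)+H^{-1/2}\delta\sqrt{\phi(x)},$$
and we sum over the partition.
\end{proof}

\begin{proof}{\bf of Theorem \ref{thm:upper}, part 2}
Lemmas \ref{lem:smooth} and \ref{lem:slide} give $p=(1+o(1))\phi$ uniformly on $\cC$, and $n\int_\cC(p_0')^2/p\to1/v$.

If $|y|\le b_1+b_2$ with $b_1,b_2\ge0$, then $y^2\le2b_1|y|+4b_2^2$. Lemma \ref{lem:l1} gives $\|p_1'\|_1\lesssim\delta$, so Lemma \ref{lem:slide} yields
$$n\int_\cC\frac{(p_1')^2}p\lesssim H^{5/2}n^{3/4}\delta+Hn^{3/2}\delta^2\le2n^{-\eta}.$$
Hence $n\int_\cC(p')^2/p\to1/v$.

Finally, the coupling gives $\pr(S_n+hZ\notin\cC)\lesssim1/n$. The score of $p$ is a conditional expectation of $-Z/h$, so
$$n\int_{\cC^c}\frac{(p')^2}p\le\frac n{h^2}\ep\big(Z^2;\,S_n+hZ\notin\cC\big)\lesssim h^{-2}.$$
Thus $J(V_n^{(\tau_n)})\to1/v$, which completes the proof.
\end{proof}

\end{document}
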